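# On the Minimax Rate of Cross-Tail Estimation for Loss Function Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss distribution of a learning algorithm is a mixture over training sets, and its tail shape parameter governs the existence of the expected loss. Haxholli and Lorenzi (2023) proposed estimating this parameter by the largest of the conditional estimates, a method they call cross-tail estimation (CTE). In their experiments it needs less data than Peaks-Over-Threshold estimation.

We determine how much data any method needs. Suppose that the conditional tails satisfy Hall's condition with parameter $\rho$, and that a fraction at least of order $t^\beta$ of the training sets have shape within $t$ of the maximum. For $m$ training sets with $n$ fresh losses each, the minimax error is of order

$$
m^{-1/\beta}+\min\Big\{1,\frac{\log m}{n}\Big\}^{\frac{\rho}{2\rho+1}}\min\Big\{1,\frac{\log(n\log m)}{\log m}\Big\}^{2},
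$$

for all $m\ge3$ and $n\ge1$. We also find the exact order for a shared test set, and for arbitrary cross-validation on one dataset. Accuracy $\varepsilon$ costs polynomially many grouped losses, but $\exp(\Theta(\varepsilon^{-1/2}\log(1/\varepsilon)))$ draws from the marginal. With fresh losses, a maximum of conditional estimates can be optimal exactly when $m$ is at most polynomial in $n$. A new estimator is optimal in the remaining range.

## 1 Introduction

The average test loss of a model is always a finite number, even when the expected loss is infinite. The tail shape parameter $\xi$ of the loss distribution separates the two situations: the mean is finite if $\xi<1$ and infinite if $\xi>1$.

Each training set produces its own conditional loss distribution, and the performance of the algorithm is described by the mixture of these. Haxholli and Lorenzi (2023) showed that, under regularity conditions, the shape of the mixture is the largest conditional shape when that is positive. They therefore estimate each conditional shape and report the maximum.

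Their theorem identifies the target, while the evidence for a saving in data is experimental. Three questions remain:

- Is the saving intrinsic, or could a better estimator obtain it from marginal samples?
- How should a budget be divided between training sets and test points?
- Is a maximum the right way to combine the conditional information?

Classical optimality theory does not answer them. It assumes that the tail approaches a Pareto tail at a polynomial rate, and mixing over a continuum of shapes destroys this property.

We answer all three by computing the minimax risk up to constant factors. The saving is intrinsic and exponential. The maximum is optimal when test points are shared, which includes cross-validation on one dataset. When there are many more training sets than fresh losses per set, every maximum rule is suboptimal. For samples from the marginal, the optimal error is at most of the order of the *square* of the worst-case error of the Hill estimator.

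The main difficulty is the upper bound. The optimal estimator applies a Chebyshev polynomial of degree about $\log m$ to an unobserved parameter of each conditional distribution. Such a polynomial magnifies errors exponentially, and tail estimators are biased by the unknown slowly varying factors. We remove this bias with a multilevel expansion, truncated according to the total level of each product.

Section 2 reviews earlier work. Section 3 states the problem and defines the estimators. Section 4 develops the minimax theory, and Section 5 draws its consequences.

## 2 Related Work and Background

We first recall the relevant extreme value theory, and then the work from which our techniques come.

### 2.1 Extreme Value Theory

Write $\bar F=1-F$. For $\xi>0$, a distribution lies in the maximum domain of attraction $MDA(\xi)$ exactly when $x^{1/\xi}\bar F(x)$ is slowly varying. Rates of estimation require a quantitative condition, and we use that of Hall (1982). Fix $A,\rho>0$ and $0<\xi_-<\xi_+<\infty$.

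**Definition 1.** The class $\mathcal H$ consists of the continuous distribution functions $F$ such that, for some $\xi=1/\alpha\in[\xi_-,\xi_+]$,

$$
\bar F(x)=x^{-\alpha}e^{a+h(x)},\qquad |a|\le A,\qquad |h(x)|\le Ax^{-\alpha\rho}\qquad(x\ge1).
$$

For one sample of size $n$ from a class of this type, the optimal rate is $n^{-\rho/(2\rho+1)}$ (Hall and Welsh, 1984; Drees, 1998; Carpentier and Kim, 2015).

Chen, Li and Zhou (2022) combine samples that share one shape. Einmahl and He (2023) study the Hill estimator for heterogeneous data. Panov and Morozova (2021) study maxima under a heavy-tailed impurity, and the preprint *Detecting distinct tail shapes from grouped maxima* (2026) tests whether finitely many Fréchet components have a common shape. To our knowledge, no minimax rate was known for the largest shape in a general mixture.

### 2.2 Endpoints and Polynomial Methods

Our target is the endpoint of the distribution of an unobserved parameter. Endpoint estimation under a known noise law was studied by Goldenshluger and Tsybakov (2004) and by Brunel, Klusowski and Yang (2021). Here the noise law is unknown and varies between training sets. Our condition near the endpoint is the one used for infinitely many armed bandits (Carpentier and Valko, 2015).

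Several of our ingredients are established:

- Paulauskas (2003) estimates a shape from the two largest values in each block.
- Tian, Kong and Valiant (2017) estimate moments of a latent parameter from repeated observations.
- Giles (2008) uses telescoping sums across levels of bias.
- Polynomial approximation and moment matching give sharp rates in Lepski, Nemirovski and Spokoiny (1999) and in Wu and Yang (2019).

The square in our rate parallels the advantage of the Lanczos method over power iteration (Kuczyński and Woźniakowski, 1992). The step specific to this paper is Lemma 6, which makes the polynomial method work under Hall's condition without a loss in the rate.

## 3 Setup and Problem Statement

We begin with an example, then formalize three sampling designs, and finally describe two estimators.

### 3.1 Preamble

Let the conditional tails be $x^{-\alpha}$, with $\alpha$ uniform on $[1,2]$. The marginal tail is $(x^{-1}-x^{-2})/\log x$, which has shape $1$. Its local exponent at $x$ is about $1+1/\log x$. A threshold method applied to $N$ marginal draws therefore sees an exponent that is wrong by at least order $1/\log N$, although every conditional is exactly Pareto. Repeated losses from one training set reveal its own exponent directly, at the price of visiting fewer training sets.

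### 3.2 Problem Statement

Let $V$ be a random training set and $U$ an independent test point. Let $W=w(V,U)\ge0$ be the loss, and $F_V$ its conditional distribution given $V$. Fix $\beta>0$ and $0<\kappa\le1/4$.

**Definition 2.** A problem belongs to $\mathcal P$ if $F_V\in\mathcal H$ almost surely, and the shape $\xi_V$ of $F_V$, with $\xi^*=\operatorname{ess\,sup}\xi_V$, satisfies

$$
\mathbb P(\xi_V\ge\xi^*-t)\ge\kappa t^\beta\qquad(0<t\le1).\tag{1}
$$

The example above has $\beta=1$. A nondegenerate smooth maximum over $d$ variables with a positive continuous density gives $\beta=d/2$. The maximum principle of Haxholli and Lorenzi takes the following form in this class.

**Lemma 3.** For every problem in $\mathcal P$, the distribution of $W$ lies in $MDA(\xi^*)$.

An estimator observes only losses, together with their indices, and may depend on the constants of $\mathcal P$. We study $\inf_{\hat\xi}\sup_{\mathcal P}\mathbb E|\hat\xi-\xi^*|$ in three designs.

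1. **Fresh test points**, with risk $R(m,n)$. We observe $w(V_i,U_{ij})$ for $i\le m$, $j\le n$, with all $V_i,U_{ij}$ independent. The case $n=1$ is sampling from the marginal.
2. **A shared test set**, with risk $R_{\rm sh}(m,n)$. We observe $w(V_i,U_j)$, with all $V_i,U_j$ independent.
3. **One dataset**, with risk $R_{\rm cv}(N,k)$. Here $V$ consists of $k$ independent copies of $U$, and there are $N\ge2k$ independent data points. We observe the loss of every $k$-tuple of distinct points on every remaining point. This includes all cross-validation schemes with training size $k$.

The losses of one training set form a *row*. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $A,\rho,\beta,\kappa,\xi_\pm$. Put

$$
\gamma=\frac{\rho}{2\rho+1},\quad L=\log(em),\quad \ell=\log(enL),\quad \delta=\min\{1,L/n\}^{\gamma},\quad \lambda=\min\{1,\ell/L\}.
$$

### 3.3 Two Cross-Tail Estimators

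We work with $\theta=2^{-1/\xi}$, and write $\theta^*,\theta_\pm$ for the values at $\xi^*,\xi_\pm$. An estimate $\hat\theta$ is clipped to $[\theta_-,\theta_+]$ and converted to $\hat\xi$, so that $|\hat\xi-\xi^*|\lesssim|\hat\theta-\theta^*|$. Since $0<d\theta/d\xi<1$, condition (1) also holds for $\theta$.

For a block of losses with two largest values $X_{(1)}\ge X_{(2)}$, its *doubling indicator* is $\mathbf 1\{X_{(1)}>2\max(X_{(2)},1)\}$.

**Algorithm 1 (CTE).**

1. Cut each row into blocks of size $\lceil2\delta^{-1/\rho}\rceil$, discarding the remainder.
2. Average the doubling indicators in each row.
3. Return the largest average, or $\theta_-$ if no block fits.

The second estimator tests, for each candidate $\tau$, whether some training sets have $\theta>\tau$. Let $B\ge1$ be the constant of Lemma 4 below, and let $H=4B+2$. Put

$$
D=\lfloor c_*L\rfloor,\qquad K=C_KD,\qquad u=C_uD,
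$$

where $c_*\le1$ and the integers $C_K,C_u$ are fixed in Lemma 6. With $T_D$ the Chebyshev polynomial, write

$$
P(z)=T_D(1+2z/H)=\sum_{j=0}^Dp_jz^j .
$$

Let $b_s=\lceil2^{1+s/(2\rho)}\rceil$. Let $s\ge0$ be the largest integer with $1+2\lceil L\rceil2^sb_s\le n$, and put $\sigma=2^{-s/2}$. A *batch* consists of $2^sb_s$ losses from one row. For $0\le r\le s$, cut it into $2^{s-r}$ blocks of size $2^rb_s$, and let $\hat y_r$ be their average doubling indicator. Set $\hat y_{-1}=\tau$ and $\hat y_{s+1}=Z$, where $Z$ is an indeterminate. The *increments* of the batch are

$$
\hat d_r=(\hat y_r-\hat y_{r-1})/\sigma\qquad(0\le r\le s+1).
$$

**Algorithm 2 (Polynomial CTE).** In each row, set aside one loss $X_0$ and $D+\lceil L\rceil$ batches, all disjoint. Carry out steps 1–3 for each row and each multiple $\tau$ of $m^{-1/4}$ in $[\theta_-/2,\theta_+]$.

1. From the increments $\hat d^{(i)}_r$ of the first $D$ batches, form
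$$
\hat P(Z)=\sum_{j=0}^Dp_j\sum_{r_1+\dots+r_j\le K}\ \prod_{i=1}^j\hat d^{(i)}_{r_i}=:\sum_{j=0}^D\hat p_jZ^j .
$$
2. Set $G=1$ if the average of $\hat y_0$ over the other $\lceil L\rceil$ batches is at least $\tau-(B+1)\sigma$, and $G=0$ otherwise.
3. Give the row the score
$$
\Psi_\tau=G\,\tau^{-u}\sum_j\hat p_j\mathbf 1\{X_0>2^{u+j}\}.
$$
4. Return the largest $\tau$ whose average score over the rows exceeds $2e^A+1$, or $\theta_-$ if there is none.

If no $s$ exists, use no batches and set $\sigma=1$, $G=1$ and $\hat P(Z)=P(Z-\tau)$.

When $s$ exists, its maximality gives $n\asymp L\sigma^{-1/\gamma}$. Otherwise $n\lesssim L$. In both cases $\sigma\asymp\delta$ and $\sigma\ge n^{-1/2}$.

## 4 Theoretical Results

This section builds up to Theorems 9 and 10. All proofs are in Appendix A.

### 4.1 Fresh Test Points

The parameter $\theta$ can be read from one very large loss, or from the top of a block.

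**Lemma 4.** There is $B=B(A,\rho)\ge1$ such that, for $F\in\mathcal H$:

(a) $|\bar F(2^{u+j})-e^a\theta^{u+j}|\le Be^a\theta^{u}\theta_+^{\rho u}$ for all integers $u,j\ge0$;

(b) the doubling indicator of $b\ge2$ independent draws has mean within $Bb^{-\rho}$ of $\theta$.

Part (b) suffices to analyse the maximum rule.

**Proposition 5.** With fresh or shared test points, Algorithm 1 has risk $\lesssim m^{-1/\beta}+\delta$ on $\mathcal P$.

The score of Algorithm 2 has bounded mean when $\theta\le\tau$. Just above $\tau$, its mean grows like a Chebyshev polynomial.

**Lemma 6.** The constants $c_*,C_K,C_u$ can be chosen so that the following holds whenever $D\ge1$. Let a row be drawn from $F\in\mathcal H$, let $\tau\in[\theta_-/2,\theta_+]$, and suppose that $z=(\theta-\tau)/\sigma\le1$. Then $\mathbb E\Psi_\tau^2\le e^{L/2}$, and

$$
|\mathbb E\Psi_\tau|\le2e^A\quad\text{if }z\le0,\qquad \mathbb E\Psi_\tau\ge\tfrac14e^{-A}P(z)\quad\text{if }z\ge0 .
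$$

**Proposition 7.** There is $C_0$ such that, with fresh test points and $L\ge C_0\ell$, Algorithm 2 has risk $\lesssim\delta\lambda^2$ on $\mathcal P$.

For the converse, we need two mixtures that have different endpoints and are hard to distinguish. Let $\xi_0=(\xi_-+\xi_+)/2$.

**Lemma 8.** For all $m,n$ there are $\varepsilon\asymp\delta\lambda^2$ and finitely supported laws $\nu_0,\nu_1$ for $F_V$ on $\mathcal H$ such that:

(i) their largest shapes are $\xi_0$ and $\xi_0+\varepsilon$, respectively;

(ii) each gives mass at least $1/2$ to shape $\xi_0$, and $\nu_1$ gives mass at least $\varepsilon^\beta/2$ to shape $\xi_0+\varepsilon$;

(iii) the laws of the two fresh $m\times n$ arrays are within $1/5$ in total variation.

Since $\kappa\le1/4$, both laws satisfy (1), and they would still do so if the masses in (ii) were halved. We can now state the main result.

**Theorem 9.** For all $m,n\ge1$,

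$$
R(m,n)\asymp m^{-1/\beta}+\min\Big\{1,\frac Ln\Big\}^{\frac{\rho}{2\rho+1}}\min\Big\{1,\frac\ell L\Big\}^2 .
$$

Algorithm 1 attains this order when $L<C_0\ell$, and Algorithm 2 attains it otherwise.

In particular, $R(m,n)\asymp R(m,1)$ for $n\le\log m$. Repeated losses improve the order only when there are many more than $\log m$ of them per training set.

### 4.2 Shared Test Points and Cross-Validation

Reusing test points makes the rows dependent. The additional factor $\lambda^2$ is then unavailable.

**Theorem 10.** For all $m,n\ge1$ and $N\ge2k$,

$$
R_{\rm sh}(m,n)\asymp m^{-1/\beta}+\Big(\frac{\log(en)}n\Big)^{\gamma},\qquad R_{\rm cv}(N,k)\asymp\Big(\frac kN\Big)^{1/\beta}+\Big(\frac{\log N}N\Big)^{\gamma}.
$$

Algorithm 1, applied to a suitable subset of the losses, attains both orders. In the second case, disjoint training sets suffice.

## 5 Consequences for Tail Estimation

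We return to the questions of the introduction, and to the effect of varying locations that motivated CTE.

### 5.1 The Value of Grouping

**Corollary 11.** As $\varepsilon\to0$, the number of marginal draws needed for risk $\varepsilon$ is

$$
\exp\big(\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))\big).
$$

The smallest number $mn$ of fresh grouped losses needed is of order

$$
\varepsilon^{-(\beta+2+1/\rho)}\log(1/\varepsilon).
$$

It is attained with $m\asymp\varepsilon^{-\beta}$ and $n\asymp\varepsilon^{-(2+1/\rho)}\log(1/\varepsilon)$.

### 5.2 Limits of the Existing Methods

Call $\hat\xi=\max_iS(\text{row }i)$ a *maximum rule*, where $S$ is any statistic and may depend on $m$ and $n$. Both algorithms of Haxholli and Lorenzi have this form.

**Proposition 12.** Consider fresh test points.

(a) Every maximum rule has worst-case risk $\gtrsim\delta\lambda$.

(b) For $n=1$, the Hill estimator with any deterministic number of upper order statistics has worst-case risk $\gtrsim\ell/L$.

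When $L/\ell\to\infty$, the term $m^{-1/\beta}$ in Theorem 9 is negligible, so maximum rules lose at least a factor of order $L/\ell$. Thus a maximum rule can attain the minimax order if and only if $\log m=O(\log(en))$.

### 5.3 Varying Locations

Enlarge $\mathcal P$ by allowing losses $w(V,U)+\mu(V)$, where $\mu\ge0$ is bounded but no bound is known. The marginal shape is still $\xi^*$.

**Proposition 13.** On the enlarged class, $R(m,1)\asymp1$. If $\rho<1$ and $\rho\le\xi_-$, then for every $n\ge2$ the orders of $R(m,n)$ and $R_{\rm sh}(m,n)$ are unchanged.

## 6 Conclusion

We have found the minimax order for estimating the tail shape of a loss distribution under three sampling designs. Grouping losses by training set reduces the cost from exponential to polynomial. Taking a maximum is optimal for cross-validation, while a polynomial score is optimal when fresh losses are spread over very many training sets.

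These are worst-case results for estimators that see only losses. They assume positive conditional shapes and known class constants, and we have not optimized the constants in Algorithm 2 for practical use. Adaptation to $\rho$, light-tailed conditionals and sequential allocation of test points are not treated.

## Appendix A: Proofs

We repeatedly use

$$
e^{-2\ell}\le\delta\lambda^2\le\delta\lambda\le3e^{-\gamma\ell/2}.\tag{2}
$$

The first inequality follows from $\delta\ge n^{-1/2}$ and $\lambda\ge1/L$. For the last, $2\gamma\le1$ gives $\delta\lambda\le(\ell^2/(nL))^\gamma=(\ell^2e^{1-\ell})^\gamma$, and $\ell^2e^{1-\ell}\le6e^{-\ell/2}$.

We also use the two-point bound. If two problems have targets $\varepsilon$ apart and observation laws within $1/4$ in total variation, then the minimax risk is $\gtrsim\varepsilon$.

### Proof of Lemma 3

Let $\alpha^*=1/\xi^*$. Since $h_V(x)\to0$ uniformly,

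$$
\mathbb P(W>x)\sim x^{-\alpha^*}g(x),\qquad g(x)=\mathbb E\big[e^{a_V}x^{-(\alpha_V-\alpha^*)}\big].
$$

For fixed $t>0$, the ratio $g(tx)/g(x)$ is the mean of $t^{-(\alpha_V-\alpha^*)}$ under the law tilted by the integrand of $g(x)$. For $\eta>0$, that law gives $\{\alpha_V>\alpha^*+2\eta\}$ mass at most $e^{2A}x^{-\eta}/\mathbb P(\alpha_V\le\alpha^*+\eta)$, which tends to zero. Hence $g$ is slowly varying. ∎

### Proof of Lemma 4

Part (a) follows from $|e^{h(x)}-1|\le Ae^Ax^{-\alpha\rho}$.

For (b), let $x\ge1$. We have $\bar F(2x)=\theta\bar F(x)e^{h(2x)-h(x)}$ and $x^{-\alpha}\le e^{2A}\bar F(x)$. Therefore

$$
|\bar F(2x)-\theta\bar F(x)|\le C\bar F(x)^{1+\rho}.
$$

Let $M$ be the maximum of $b-1$ draws. The mean of the indicator is $b\,\mathbb E\bar F(2\max(M,1))$. By continuity, $Y=\bar F(M)$ is distributed as the minimum of $b-1$ uniform variables. Also $\bar F(\max(M,1))=\min(Y,p)$, where $p=\bar F(1)\ge e^{-2A}$. The claim follows from

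$$
b\,\mathbb E\min(Y,p)=1-(1-p)^b,\qquad b\,\mathbb EY^{1+\rho}\le Cb^{-\rho}.\qquad∎
$$

### Proof of Proposition 5

We may assume $\delta\le1/2$. Each row then contains at least $L/(6\delta^2)$ blocks. Conditionally on the training sets, Lemma 4(b) bounds each bias by $B\delta$. Hoeffding's inequality and a union bound show that the largest deviation of a row average from its mean has expectation $\lesssim\delta$. This step does not require independence between rows. Finally, by (1),

$$
\mathbb E\big(\theta^*-\max_i\theta_{V_i}\big)\le\int_0^1e^{-\kappa mt^\beta}\,dt\lesssim m^{-1/\beta}.\qquad∎
$$

### Proof of Lemma 6

All roots of $P$ are negative, so $p_j\ge0$. We use $|T_D|\le1$ on $[-1,1]$ and $|T_D(y)|\le(2|y|)^D$ outside it. Let $\|\cdot\|$ denote the sum of the absolute coefficients of a polynomial in $Z$. This norm is submultiplicative. The constants in Steps 1–3 do not depend on $c_*,C_K,C_u$.

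*Step 1: truncation.* Let $y_r=\mathbb E\hat y_r$ for $0\le r\le s$, and set $y_{-1}=\tau$ and $y_{s+1}=\theta$. Put $d_r=(y_r-y_{r-1})/\sigma$, so that $\sum_rd_r=z$. Lemma 4(b) gives $|y_r-\theta|\le B\sigma2^{-r\rho}$ for $r\ge0$. Hence

$$
|d_0|\le|z|+B,\qquad |d_r|\le2B\,2^{-(r-1)\rho}\quad(1\le r\le s+1).
$$

The batches are independent, so $\mathbb E\hat P(\theta)$ is obtained by replacing each $\hat d_r^{(i)}$ with $d_r$. Without the restriction $\sum r_i\le K$, the result would be $P(z)$. Every omitted term has $2^{\rho(\sum r_i-K)/2}\ge1$. Thus

$$
|\mathbb E\hat P(\theta)-P(z)|\le2^{-\rho K/2}P\Big(\sum_r2^{\rho r/2}|d_r|\Big)\le2^{-\rho K/2}\big(C(1+|z|)\big)^D.\tag{3}
$$

*Step 2: size.* For $0\le r\le s$, the standard deviation of $\hat y_r$ is at most $\sigma2^{r/2}$. So the $L^2$ norm of $\hat d_r$ is at most $|d_r|+2\cdot2^{r/2}$. At the last level, $\|\hat d_{s+1}\|\le2/\sigma=2\cdot2^{s/2}$.

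The independent variables $S_i=\sum_r2^{-r}\|\hat d_r^{(i)}\|$ therefore have $L^2$ norm at most $|z|+C$. Every retained term has $2^{K-\sum r_i}\ge1$, so

$$
\|\hat P\|\le2^K\sum_jp_jS_1\cdots S_j .
$$

Minkowski's inequality and independence give

$$
\big(\mathbb E\|\hat P\|^2\big)^{1/2}\le2^K\big(C(1+|z|)\big)^D.\tag{4}
$$

*Step 3: screening.* Let $\pi=\mathbb P(G=1)$. The average defining $G$ uses at least $L/\sigma^2$ independent indicators, with mean within $B\sigma$ of $\theta$. Hoeffding's inequality gives

$$
\pi\ge1-e^{-2L}\ge\tfrac12\quad(z\ge0),\qquad \pi\le e^{-Lz^2/2}\quad(z\le-H).
$$

For $z\le-H$ we have $|P(z)|\le|z|^D$. Since $D\le L$, it follows that

$$
\pi|P(z)|\le1\quad(z\le0),\qquad \pi\big(C(1+|z|)\big)^{2D}\le C_1^D\quad(z\le1),\tag{5}
$$

where $C\ge1$ is the constant in (3) and (4).

If there are no batches, then $\pi=1$, $|z|<1$, $\hat P(\theta)=P(z)$ and $\|\hat P\|\le P(2)$. So (3)–(5) hold in that case too.

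*Step 4: conclusion.* Put $\omega=e^a(\theta/\tau)^u$. The variables $G,\hat P,X_0$ are independent. Lemma 4(a) and (3)–(5) yield

$$
\big|\omega^{-1}\mathbb E\Psi_\tau-\pi P(z)\big|\le C_1^D\big(2^{-\rho K/2}+B\,2^K\theta_+^{\rho u}\big).
$$

Choose $C_K$, and then $C_u$, so that the right side is at most $1/4$ for all $D\ge1$.

If $z\le0$, then $\omega\le e^A$, and (5) gives $|\mathbb E\Psi_\tau|\le2e^A$. If $z\ge0$, then $\omega\ge e^{-A}$, $\pi\ge1/2$ and $P(z)\ge1$. This gives the stated lower bound.

Finally,

$$
\mathbb E\Psi_\tau^2\le\pi\tau^{-2u}\,\mathbb E\|\hat P\|^2\le(2/\theta_-)^{2u}4^KC_1^D .
$$

This is at most $e^{L/2}$ when $c_*$ is small enough. ∎

### Proof of Proposition 7

Let $\eta=H(C_2\ell/D)^2$ and $\varepsilon=\sigma\eta$, where $C_2\ge1$ is fixed below. Then $\varepsilon\ge n^{-1/2}L^{-2}\ge e^{-2\ell}$. Given $C_2$, choose $C_0$ so large that $L\ge C_0\ell$ implies

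$$
D\ge c_*L/2\ge1,\qquad 3\eta\le\theta_-/2,\qquad m^{-1/4}\le e^{-2\ell},\qquad \lambda=\ell/L .
$$

For grid points $\tau\ge\theta^*-3\varepsilon$, almost every training set has $z\le3\eta\le1$, so Lemma 6 applies. There are at most $m^{1/4}$ grid points, and the rows are independent. By Chebyshev's inequality, all these average scores are within $1$ of their means, except with probability at most

$$
m^{1/4}e^{L/2}/m\lesssim m^{-1/4}\le\varepsilon .
$$

We work outside this exceptional event. For $\tau\ge\theta^*$, the mean score is at most $2e^A$, so $\tau$ does not pass the threshold.

There is also a grid point $\tau\in[\theta^*-3\varepsilon,\theta^*-2\varepsilon]$. For this $\tau$, condition (1) gives $z\ge\eta$ with probability at least $\kappa\varepsilon^\beta$. The polynomial $P$ is increasing on $[0,\infty)$, and

$$
P(\eta)\ge\tfrac12\big(1+2\sqrt{\eta/H}\big)^D\ge\tfrac12e^{D\sqrt{\eta/H}}=\tfrac12e^{C_2\ell}.
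$$

By Lemma 6, the mean score at this $\tau$ is at least

$$
\tfrac18\kappa e^{-A}e^{(C_2-2\beta)\ell}-2e^A .
$$

Since $\ell\ge1$, a large enough constant $C_2$ makes this exceed $2e^A+2$. So this $\tau$ passes the threshold, and $|\hat\theta-\theta^*|\le3\varepsilon$. The risk is therefore $\lesssim\varepsilon\asymp\delta\lambda^2$. ∎

### Proof of Lemma 8

*Step 1: a family in $\mathcal H$.* We change the exponent beyond a threshold, in the manner of Hall and Welsh. Put $q=\delta^{1/\rho}$, so that $nq\delta^2\le L$. Let $\alpha_0=1/\xi_0$, $x_0=q^{-\xi_0}$ and $d=c_0\delta$. Here $c_0\le\min\{1/4,A\rho/2\}$ is small enough that $\xi_0(1\pm c_0)\in[\xi_-,\xi_+]$.

For $|t|\le d$, let $\alpha_t=\alpha_0/(1+t)$ and

$$
\bar F_t(x)=x^{-\alpha_0}\quad(1\le x\le x_0),\qquad \bar F_t(x)=q(x/x_0)^{-\alpha_t}\quad(x\ge x_0).
$$

This distribution has shape $\xi_0(1+t)$. In Definition 1 it has $h(x)=t\alpha_t\log_+(x_0/x)$ and $a=-h(1)$. Using $\log y\le y^\rho/\rho$ and $\delta^{-\delta}<2$, we get

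$$
|h(x)|\le\frac{|t|}{\rho}\,\delta^{-1/(1+t)}x^{-\alpha_t\rho}\le\frac{2c_0}\rho\,x^{-\alpha_t\rho}.
$$

Hence $F_t\in\mathcal H$.

*Step 2: likelihood ratios.* Under $F_0$, and given $X>x_0$, the variable $Y=\alpha_0\log(X/x_0)$ is standard exponential. On this event $dF_t/dF_0=(1+t)^{-1}e^{tY/(1+t)}$, and elsewhere the ratio is $1$. Let $\Lambda_t$ be the likelihood ratio of a whole row. Integration gives

$$
\mathbb E_0\Lambda_t\Lambda_{t'}=\Gamma(tt'),\qquad \Gamma(y)=\Big(1+\frac{qy}{1-y}\Big)^n=\sum_jg_jy^j,\qquad g_j\ge0 .
$$

Also $\Gamma(4d^2)\le\exp(16nqd^2/3)\le e^{L/3}$.

Let $J=\lceil2L\rceil$. Suppose that two laws $\nu_0,\nu_1$ for $t\in[-d,d]$ have the same moments up to order $J$. Then

$$
\mathbb E_0\Big(\int\Lambda_t\,(\nu_1-\nu_0)(dt)\Big)^2=\sum_{j>J}g_j\Big(\int t^j(\nu_1-\nu_0)(dt)\Big)^2\le4\sum_{j>J}g_jd^{2j}\le4^{-J}e^{L/3}.
$$

By Cauchy–Schwarz and subadditivity over the rows, the total variation distance between the arrays is at most

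$$
\tfrac m2\,2^{-J}e^{L/6}\le\tfrac1{2e}<\tfrac15 .
$$

*Step 3: the mixing laws.* Let $0=z_0>\dots>z_J=-1$ satisfy $T_J(1+2z_i)=(-1)^i$. For $0<\eta\le1$, let $l_i$ be the value at $\eta$ of the $i$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^i$, so

$$
\sum_i|l_i|=T_J(1+2\eta)\le e^{2J\sqrt\eta}.
$$

Consider the signed measure with mass $1$ at $\eta$ and mass $-l_i$ at $z_i$. It annihilates polynomials of degree at most $J$. Its positive and negative parts therefore have equal total mass, which is at most $e^{2J\sqrt\eta}$.

Normalize each part, average it with the point mass at $0$, and rescale by $t=dz$. Call the results $\nu_1$ and $\nu_0$, respectively. Their moments agree up to order $J$, which gives (iii). Property (i) holds with $\varepsilon=\xi_0d\eta$.

Take $\eta=(c_1\lambda)^2$, so that $\varepsilon\asymp\delta\lambda^2$. Since $J\le3L$, the top atom of $\nu_1$ has mass at least $e^{-6c_1\ell}/2$. By (2), a small enough $c_1$ gives

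$$
\varepsilon^\beta\le e^{-\beta\gamma\ell/2}\le e^{-6c_1\ell}.
$$

This proves (ii). ∎

### Proof of Theorem 9

If $L<C_0\ell$, then $\lambda\asymp1$ and Proposition 5 gives the upper bound. Otherwise Proposition 7 gives it.

Lemma 8 and the two-point bound give $R\gtrsim\delta\lambda^2$.

For the remaining term, compare two problems with exact Pareto conditionals. In the first, every shape is $\xi_0$. In the second, a fraction $1/(4m)$ of the training sets instead have shape $\xi_0+cm^{-1/\beta}$. Both problems lie in $\mathcal P$ for small $c$. The observations can be coupled to agree unless an exceptional training set is drawn, which has probability at most $1/4$. Hence $R\gtrsim m^{-1/\beta}$. ∎

### Proof of Theorem 10

*Upper bounds.* For a shared test set, apply Proposition 5 to $\min\{m,\lceil n^\beta\rceil\}$ rows. For one dataset, form $\lfloor N/(2k)\rfloor$ disjoint training sets, and use the remaining points as a shared test set.

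*The first terms.* The last argument in the proof of Theorem 9 also applies to a shared test set.

For one dataset, let each point carry an independent flag, present with probability $1/(4N)$. Call a training set exceptional if it contains a flagged point. This has probability at least $k/(8N)$, so exceptional sets may be given shape $\xi_0+c(k/N)^{1/\beta}$. The dataset contains a flag with probability at most $1/4$, and the same coupling applies.

*The second terms.* The risks are nonincreasing in $n$ and $N$, so we may take these large. Apply Lemma 8 with $m'=\lceil n^\beta\rceil$ rows. It gives $\varepsilon\asymp(\log n/n)^\gamma$, and so $m'\varepsilon^\beta\to\infty$.

For $b\in\{0,1\}$, draw $F_1,\dots,F_{m'}$ independently from $\nu_b$. These define a problem in which $V$ is uniform on $\{1,\dots,m'\}$, the test point $U$ is uniform on $(0,1)^{m'}$, and

$$
w(V,U)=F_V^{-1}(U^{(V)}).
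$$

With probability $1-o(1)$, the empirical frequencies of the shapes in Lemma 8(ii) are at least half their probabilities. The problem then lies in $\mathcal P$ and has $\xi^*=\xi_0+b\varepsilon$.

Whatever $m$ is, the observations are a function of the array $(F_i^{-1}(U_j^{(i)}))_{i\le m',\,j\le n}$ and of independent row labels. Averaged over the draw of the $F_i$, this array is the fresh array of Lemma 8. The two error probabilities of the test $\hat\xi>\xi_0+\varepsilon/2$ therefore sum to at least $4/5$. For large $n$, some problem in $\mathcal P$ has $|\hat\xi-\xi^*|\ge\varepsilon/2$ with probability at least $1/3$.

For one dataset, take $n=N$ and add to each point an independent label, uniform modulo $m'$. Assign to a training set the row given by the sum of its labels modulo $m'$. This row is uniform. All losses are again functions of the same array and of independent labels, so the argument is unchanged. ∎

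### Proof of Corollary 11

For large $m$, Theorem 9 gives $R(m,1)\asymp(\log\log m/\log m)^2$. Inverting this proves the first claim.

The stated grouped design suffices by Theorem 9. Conversely, suppose that $R(m,n)\le\varepsilon$. We may assume $mn\le\varepsilon^{-(\beta+3+1/\rho)}$. Theorem 9 gives $m\gtrsim\varepsilon^{-\beta}$, so $L\asymp\log(1/\varepsilon)$. By (2), $e^{-2\ell}\lesssim\varepsilon$, and hence $\lambda\asymp1$. Therefore $\delta\lesssim\varepsilon$, which means $n\gtrsim L\varepsilon^{-(2+1/\rho)}$. ∎

### Proof of Proposition 12

(a) Use the family $F_t$ from the proof of Lemma 8. Take $\eta=c\lambda\le1/2$, $t=d\eta$ and $\varepsilon=\xi_0t$. Compare the problem whose conditionals are all $F_0$ with the one that gives mass $p=\varepsilon^\beta/4$ to $F_t$ and the rest to $F_0$. Both lie in $\mathcal P$.

Put $j=1/\eta$, so that $jt=d\le1/4$. For standard exponential $Y$,

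$$
\mathbb E\big[(1+t)^{-j}e^{jtY/(1+t)}\big]=\frac{(1+t)^{1-j}}{1-(j-1)t}\le e^{d^2}.
$$

Thus $\mathbb E_0\Lambda_t^{j}\le e^{2nqd^2}\le e^L$.

Let $E$ be the set of rows with $S>\xi_0+\varepsilon/2$. If $\mathbb P_0(E)>1/(4m)$, then in the first problem the rule errs by $\varepsilon/2$ with probability at least $1-e^{-1/4}$.

Otherwise, Hölder's inequality gives

$$
\mathbb P_t(E)\le\mathbb P_0(E)^{1-\eta}e^{L\eta}\le m^{-1}e^{2c\ell}.
$$

By (2), $\varepsilon^\beta e^{2c\ell}\le1$ for small $c$. In the second problem, some row then lies in $E$ with probability at most $m\mathbb P_0(E)+mp\,\mathbb P_t(E)\le1/2$. In either case the risk is $\gtrsim\varepsilon\asymp\delta\lambda$.

(b) Let $\varepsilon=c\ell/L$. Mix exact Pareto laws with exponents $\alpha_0=1/\xi_0$ and $\alpha_1=1/(\xi_0+\varepsilon)$, giving the second mass $p=\varepsilon^\beta/4$. With probability at least $1-e^{-3}$, all log-losses are at most $(L+2)\xi_+$.

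At a point $y$ in this range, the hazard rate of the log-loss is a weighted average of $\alpha_0$ and $\alpha_1$. The weight on $\alpha_1$ is at most $pe^{(\alpha_0-\alpha_1)y}/(1-p)$. By (2), this is at most $1/2$ for small $c$. So the hazard rate is at least $\bar\alpha=(\alpha_0+\alpha_1)/2$.

The Hill estimator averages the excesses of the $j$ largest log-losses over the next largest. The cumulative hazard maps the log-losses to standard exponentials. On the event above, the estimator is therefore at most $Y_j/(j\bar\alpha)$, where $Y_j$ has the Gamma$(j,1)$ law.

We have $\mathbb P(Y_j\le j)\ge1/2$ and $1/\bar\alpha\le\xi^*-\varepsilon/2$. So the error is at least $\varepsilon/2$ with probability at least $1/2-e^{-3}$. ∎

### Proof of Proposition 13

For $n=1$, let $\mu$ be uniform on $[0,M]$ and independent of a Pareto variable $X$. As $M\to\infty$, the total variation distance between the laws of $\mu+X$ and $\mu$ tends to zero, whatever the shape of $X$. The two-point bound with shapes $\xi_-$ and $\xi_+$ proves the first claim.

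For $n\ge2$, pair the losses in each row and take differences, which cancels $\mu$. Let $X,X'\ge0$ be independent with law $F\in\mathcal H$. For $x\ge1$,

$$
\mathbb P(X-X'>x)=x^{-\alpha}e^{a}\,\mathbb E\big[(1+X'/x)^{-\alpha}e^{h(x+X')}\big],
$$

where $|h(x+X')|\le Ax^{-\alpha\rho}$. Since $\alpha\rho\le1$, Jensen's inequality gives

$$
0\ge\log\mathbb E(1+X'/x)^{-\alpha}\ge-\alpha\,\mathbb E\log(1+X'/x)\ge-\rho^{-1}x^{-\alpha\rho}\,\mathbb E X'^{\,\alpha\rho}.
$$

The last moment is at most $1+e^{2A}\rho/(1-\rho)$. The differences therefore have laws in $\mathcal H$, with the same shapes and a larger constant $A$. Propositions 5 and 7 do not use nonnegativity of the losses, so they apply with $\lfloor n/2\rfloor$ in place of $n$. The lower bounds persist because the class has grown. ∎

## References

- V.-E. Brunel, J. M. Klusowski and D. Yang. Estimation of convex supports from noisy measurements. *Bernoulli* 27, 2021.
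- A. Carpentier and A. K. H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica* 25, 2015.
- A. Carpentier and M. Valko. Simple regret for infinitely many armed bandits. *ICML*, 2015.
- L. Chen, D. Li and C. Zhou. Distributed inference for the extreme value index. *Biometrika* 109, 2022.
- *Detecting distinct tail shapes from grouped maxima.* arXiv:2612.13223, 2026.
- H. Drees. Optimal rates of convergence for estimates of the extreme value index. *Annals of Statistics* 26, 1998.
- J. H. J. Einmahl and Y. He. Extreme value inference for heterogeneous power law data. *Annals of Statistics* 51, 2023.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.
- A. Goldenshluger and A. Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters* 68, 2004.
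- P. Hall. On some simple estimates of an exponent of regular variation. *Journal of the Royal Statistical Society B* 44, 1982.
- P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Annals of Statistics* 12, 1984.
- E. Haxholli and M. Lorenzi. On tail decay rate estimation of loss function distributions. arXiv:2306.02807, 2023.
- J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications* 13, 1992.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 1999.
- V. Panov and E. Morozova. Extreme value analysis for mixture models with heavy-tailed impurity. arXiv:2103.07689, 2021.
- V. Paulauskas. A new estimator for a tail index. *Acta Applicandae Mathematicae* 79, 2003.
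- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 2019.
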